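# Classifying Graph Properties by Their Arrovian Aggregation Rules: Exact, Randomised, and Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which properties survive when several graphs are merged edge by edge? We study all isomorphism-invariant properties of loopless directed graphs on five or more vertices that hold for at least two graphs. The rules we consider are Arrovian, i.e., unanimous, grounded, and independent. A property is preserved only by dictatorships if and only if it is not a degree condition and is not closed under intersection, union, or three-agent parity. For lotteries, the same criterion, with parity replaced by a coin-tossing rule, determines when the edge probabilities must be those of a random dictatorship. Our main results allow the outcome to miss the property on every profile, by $\varepsilon$ times the diameter of the property. We give a fixed finite list of test rules for two or three agents. If each test rule sometimes misses by $\eta$ times the diameter, then every deterministic rule with error $\varepsilon$ is within $O(\varepsilon/\eta^3)$, on average over the edges, of an oligarchy, a dual oligarchy, or a parity rule. A second list forces lottery rules to be within $O(\varepsilon^{1/8}/\eta^2)$ of a random dictatorship. The hidden constants are independent of the property, the number of vertices, and the number of agents. The conditions on the test rules are also necessary for such stability.

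## 1 Introduction

Suppose several agents each draw a graph on the same vertices, and all of these graphs are rankings, or clusterings, or trees. We would like to merge them into one graph of the same kind. The simplest methods decide on each edge by looking only at who supports it, and never overrule a unanimous verdict. Endriss and Grandi (2017) call such rules *Arrovian*. Following Arrow (1963), they gave sufficient conditions under which a graph property is preserved only by dictatorships or only by oligarchies. They left a complete characterisation open.

There are two natural responses to such an impossibility. One is to randomise. The other is to vote edge by edge anyway and then *repair* the outcome, hoping that only a small part of a large graph will need to change. In this paper, we determine when the impossibility arises and when these responses can help. We cover all isomorphism-invariant properties of loopless graphs on at least five vertices that hold for at least two graphs.

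We first prove *exact* results. A property admits a nondictatorial Arrovian rule just in case it is closed under intersection, union, or three-agent parity, or merely restricts all out-degrees (or all in-degrees) to a fixed set. We also characterise the properties that admit only oligarchies. For lotteries, the role of parity is taken over by the rule that gives every disputed edge probability $1/2$. Outside the resulting exceptions, every Arrovian lottery rule preserving the property has the edge probabilities of a random dictatorship.

Our main results, Theorems 15 and 16, are *robust*. They show that finitely many test rules, the same for all properties, reveal whether repairs can help. If all test rules sometimes need large repairs, then a rule needing only small repairs is close to one of a few explicit types. We measure repairs relative to the largest distance between two graphs with the property, so the results are meaningful for trees as well as for rankings. The proofs use a given rule as a gate, and build a test rule from copies of this gate with the vertices renamed.

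The closest earlier result is the characterisation of dictatorial agendas in judgment aggregation by Dokow and Holzman (2010), which builds on work of Nehring and Puppe (2010). Our exact deterministic theorem combines it with a short symmetry argument. Symmetric families of choice functions, including tournaments, have been studied by Shelah (2005), Polyakov and Shamolin (2014), and Polyakov (2026). Our lottery model is that of Barberà and Sonnenschein (1978) for rankings, where McLennan (1980) proved that power is additive for six or more alternatives. We extend his theorem to a characterisation for all agendas. Opinion pooling (Dietrich and List, 2017) differs in that the inputs are probabilistic too.

Quantitative Arrow theorems (Kalai, 2002; Mossel, 2012), extended to all Boolean agendas by Alekseev and Filmus (2025), allow arbitrary failure on a few random profiles. In the general result, the bounds depend on the agenda. We instead allow limited failure on all profiles, and our bounds depend on the property only through the test rules. The two kinds of hypothesis are incomparable. Our constructions borrow the idea of computing with unreliable gates (von Neumann, 1956) and de Casteljau's scheme for evaluating Bernstein polynomials.

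Section 2 introduces the model. Section 3 contains the exact classifications and Section 4 the robust ones. Section 5 discusses applications, and Section 6 concludes.

## 2 The Model

We define graph properties, rules, and a measure of how badly a rule fails to preserve a property.

### 2.1 Basic Notation and Terminology

Fix a set $V$ of $m\geq5$ vertices. Let $\Omega$ be the set of *edges*, i.e., ordered pairs of distinct vertices. A *graph* is a subset of $\Omega$, which we also view as a vector in $\{0,1\}^\Omega$. Undirected graphs are the symmetric ones.

**Definition 1.** A **graph property** is a set $P$ of at least two graphs that is closed under permutations of $V$.

By symmetry, every edge belongs to some but not all graphs in $P$. Omitting loops loses nothing for reflexive or irreflexive relations. For other properties, our impossibility results can be applied after deleting all loops, and then describe a rule on the remaining edges.

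We can partition $\Omega$ by source, by target, or by unordered pair of endpoints. We call $P$ **local** if it is the product of its projections to the classes of one of these partitions. In the first two cases, $P$ says that all out-degrees, or all in-degrees, lie in a fixed set. We then call $P$ a **degree condition**. In the third case, $P$ says that the number of edges between any two vertices lies in a fixed subset of $\{0,1,2\}$.

Let $\mathcal N=\{1,\dots,n\}$ be the set of agents. A *profile* is a tuple $\boldsymbol E=(E_1,\dots,E_n)\in P^n$, and $N_e^{\boldsymbol E}$ is the coalition supporting $e$. The edge is *disputed* if this coalition is neither $\emptyset$ nor $\mathcal N$.

### 2.2 Aggregation Rules

A rule may return a lottery over graphs. Independence requires the probability of an edge to depend only on its supporters. Unanimity and groundedness fix this probability for undisputed edges. We record only the edge probabilities, and our conclusions about lotteries concern only them.

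**Definition 2.** An **Arrovian rule**, henceforth simply a **rule**, is a family $f=(f_e)_{e\in\Omega}$ of functions $f_e:2^{\mathcal N}\to[0,1]$ with $f_e(\emptyset)=0$ and $f_e(\mathcal N)=1$. Its outcome $f(\boldsymbol E)\in[0,1]^\Omega$ has coordinates $f_e(N_e^{\boldsymbol E})$. It is **deterministic** if all values are $0$ or $1$, and **neutral** if all $f_e$ coincide.

Statements about all rules range over all $n$. An *oligarchy* returns the intersection of the graphs of a fixed nonempty coalition, and a *dual oligarchy* returns their union. A *parity rule* returns the sum modulo 2 of the graphs of a fixed coalition of odd size. For a singleton coalition, each of these is a *dictatorship*. A *random dictatorship* has $f_e(C)=\sum_{i\in C}w_i$ for a probability vector $w$.

We write $F_\cap$ and $F_\cup$ for intersection and union with two agents, and $F_\oplus$ and $F_{\rm maj}$ for parity and majority with three. The three-agent **coin rule** $F_{\rm coin}$ gives every disputed edge probability $1/2$.

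Fix a partition $V=A\cup B$ with $|A|=\lceil m/2\rceil$. It divides $\Omega$ into four *blocks* $AA$, $AB$, $BA$, and $BB$, each containing at least a tenth of all edges.

**Definition 3.** A **split rule** is a deterministic two-agent rule that is not neutral, but for which $f_e$ depends only on the block of $e$. A **delegation rule** is a split rule that copies agent 1 on $BB$, agent 2 on $AA$, and one of the two agents on each of the other blocks.

There are 252 split rules and four delegation rules.

We obtain new rules from old ones in four ways:

- *Averaging* takes a convex combination of rules.
- *Renaming* by a permutation $\sigma$ of $V$ gives the rule $f^\sigma$ with $f^\sigma_e=f_{\sigma e}$.
- *Merging* along a partition of $\mathcal N$ into possibly empty coalitions $C_1,\dots,C_k$ gives the $k$-agent rule $S\mapsto f_e(\bigcup_{i\in S}C_i)$.
- *Composition* feeds outcomes into another rule. For this we extend each $f_e$ multilinearly to $[0,1]^n$.

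Let $\langle w\rangle$ denote the average of a quantity $w_e$ over all edges. The neutral rule $\bar f$ with $\bar f(C)=\langle f_e(C)\rangle$ is the average of all renamings of $f$. The **distance** between two rules $f$ and $g$ is
$$\max_{C\subseteq\mathcal N}\ \big\langle\,|f_e(C)-g_e(C)|\,\big\rangle .$$
If it is $\delta$, then on any profile with randomly renamed vertices, the expected $\ell_1$-distance between the outcomes is at most $\delta$ times the number of disputed edges.

### 2.3 Collective Rationality and Defects

Let $K$ be the convex hull of $P$, and let $D$ be the largest number of edges on which two graphs in $P$ differ. For $X\in[0,1]^\Omega$, put $d(X)=\min_{Y\in K}\|X-Y\|_1/D$.

**Definition 4.** The **defect** of a rule is $\operatorname{def}(f)=\max_{\boldsymbol E\in P^n}d(f(\boldsymbol E))$. The rule is **collectively rational** if its defect is $0$.

Thus, collective rationality means that the edge probabilities can always be realised by a lottery on $P$. The $\ell_1$-distance from a fixed graph is an affine function on the cube. So for a deterministic rule, $D\cdot\operatorname{def}(f)$ is the worst-case number of edges that must be changed to restore $P$. We call $P$ *closed under* $f$ if $f$ is collectively rational.

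**Lemma 1 (Defect Lemma).**

1. *The defect is convex in the rule, and renaming and merging do not increase it.*
2. *For $X_1,\dots,X_n\in[0,1]^\Omega$, we have $d(f(X_1,\dots,X_n))\leq\operatorname{def}(f)+\sum_i d(X_i)$.*
3. *If two $k$-agent rules differ by at most $\gamma$ for every edge and coalition, their defects differ by at most $(k-1)\gamma$.*
4. *A circuit with $k$ gates, each a deterministic rule of defect at most $\varepsilon$, computes a rule of defect at most $k\varepsilon$.*

*Proof.* (1) The function $d$ is convex and invariant under renaming, and merging only restricts the profiles considered.

(2) If all $X_i$ lie in $K$, write them as the means of independent random graphs $E_i\in P$. Then $f(X_1,\dots,X_n)$ is the mean of $f(\boldsymbol E)$, and convexity applies. The general case follows because $f_e$ is 1-Lipschitz in each argument.

(3) Every disputed edge distinguishes $E_1$ from some other $E_i$. Hence at most $(k-1)D$ edges are disputed.

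(4) Evaluate the circuit, but after each gate restore $P$ by changing at most $\varepsilon D$ edges. The result lies in $P$. As the gates work edge by edge, it agrees with the true output on every edge that was never changed. ∎

Throughout, $0<\eta\leq1$. Until Section 5, all constants hidden by $O(\cdot)$ are absolute.

## 3 Exact Classification Results

We recall a criterion from judgment aggregation and work out what it means for graph properties. We then develop the additional tool needed for lotteries.

### 3.1 Background: Total Blockedness

A *literal* is a statement $e$ or $\neg e$, saying that an edge is present or absent. A set of literals on distinct edges is *critical* if no graph in $P$ satisfies all of them, while every proper subset can be satisfied in $P$. A graph belongs to $P$ exactly when it satisfies no critical set.

For literals on different edges, write $\ell\to\ell'$ if some critical set contains $\ell$ and $\neg\ell'$. Then $P$ is **totally blocked** if every literal can be reached from every other one by a path of arrows. These notions make sense for any *agenda*, i.e., any nonempty set of 0/1-vectors with no constant coordinate.

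**Theorem 2 (Dokow and Holzman, 2010).** *For any agenda, all collectively rational deterministic rules are dictatorships if and only if the agenda is totally blocked and not closed under $F_\oplus$.*

We also need two standard observations. Put $f_{\neg e}(C)=1-f_e(\mathcal N\setminus C)$.

**Fact 3.** *(i) $P$ is closed under $F_\cap$ if and only if no critical set has two negative literals, and dually for $F_\cup$. (ii) If $f$ is collectively rational and $\ell\to\ell'$, then $f_\ell(C)\leq f_{\ell'}(C)$ for all $C$.*

*Proof.* (i) If $E_1\cap E_2$ satisfies a set with at most one negative literal, then so does $E_1$ or $E_2$. Conversely, suppose a critical set has two negative literals. Take two graphs in $P$, each violating only a different one of these two. Their intersection satisfies the whole set.

(ii) Let $Y$ be a critical set containing $\ell$ and $\neg\ell'$. Let the agents in $C$ submit a graph satisfying $Y\setminus\{\neg\ell'\}$, and the others a graph satisfying $Y\setminus\{\ell\}$. Both $\ell$ and $\ell'$ are supported by exactly $C$. The other literals of $Y$ hold with probability 1. So in a lottery on $P$ realising the outcome, $\ell$ implies $\ell'$. ∎

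### 3.2 The Role of Symmetry

**Lemma 4 (Partition Lemma).** *An equivalence relation on $\Omega$ that is invariant under renaming is the total relation, equality, or one of the three partitions of Section 2.1.*

*Proof.* Let $a,b,c,d$ denote distinct vertices. If the relation links two disjoint edges, it links all such pairs. It is then total, because for $m\geq5$ any two edges with a common vertex are both disjoint from a third. If it links $(a,b)$ to $(b,c)$, then it also links $(b,c)$ to $(c,d)$, and again it is total.

The remaining possible links join reversed edges, edges with a common source, and edges with a common target. Any two of these kinds make the relation total, by the chains
$$(a,b),(b,a),(b,c);\qquad (a,b),(c,b),(b,c);\qquad (a,b),(a,d),(c,d).$$
Thus, a relation that is not total has links of at most one kind. ∎

**Lemma 5 (Symmetry Lemma).** *A graph property is totally blocked if and only if it is not local and is closed under neither $F_\cap$ nor $F_\cup$.*

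*Proof.* $(\Rightarrow)$ If $P$ is local, no arrow joins different classes of its partition. By Fact 3, closure under $F_\cap$ excludes arrows from negative to positive literals, and dually for $F_\cup$.

$(\Leftarrow)$ Let $R(\ell)$ be the set of literals reachable from $\ell$, including $\ell$. By symmetry, $|R(\ell)|$ depends only on the sign of $\ell$. An arrow $\ell\to\ell'$ gives $R(\ell')\subseteq R(\ell)$, and by Fact 3 there are arrows in both directions between the signs. Hence all these sets have the same size, and $\ell\to\ell'$ implies $R(\ell')=R(\ell)$. So reachability is an equivalence relation $\sim$. It respects negation, because $\ell\to\ell'$ is equivalent to $\neg\ell'\to\neg\ell$.

Link two edges $e,e'$ if $e\sim e'$ or $e\sim\neg e'$. This is an invariant equivalence relation, and every critical set lies within one class. As $P$ is not local, Lemma 4 shows that it is total. Therefore $\sim$ has at most two classes. Applying Lemma 4 to $\sim$ on the positive literals shows that they are all equivalent. So are the negative ones, and there is an arrow between the two groups. ∎

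### 3.3 Iterating a Lottery Rule

We next show that any departure from additivity can be amplified by feeding a rule its own output. This subsection does not use symmetry and applies to every agenda.

For $s\in[-1,1]$, let $U_s$ be the two-agent rule giving disputed edges probability $(1+s)/2$. For $s\in[-1,2]$, let $T_s$ be the three-agent rule giving probability $(1+s)/3$ to edges with one supporter and $1-(1+s)/3$ to edges with two. For $s\neq0$, associate a *limit rule* with each:

| | $s<0$ | $s>0$ |
|---|---|---|
| $U_s$ | $F_\cap$ | $F_\cup$ |
| $T_s$ | $F_{\rm maj}$ | $F_{\rm coin}$ |

**Lemma 6 (Iteration Lemma).** *If $U_s$ or $T_s$ has defect at most $\varepsilon$ and its limit rule has defect at least $\eta$, then $|s|\leq192\,\varepsilon/\eta^6$.*

*Proof.* When all arguments equal $p$, the rule returns
$$\varphi(p)=p+sp(1-p)\qquad\text{or}\qquad\varphi(p)=p+sp(1-p)(1-2p),$$
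respectively. Both maps are $(1+|s|)$-Lipschitz on $[0,1]$. Apply $\varphi$ coordinatewise. By Lemma 1(2), $d(\varphi(X))\leq\varepsilon$ for $X\in K$. So in general $d(\varphi(X))\leq\varepsilon+(1+|s|)d(X)$.

Take a profile on which the limit rule attains its defect. Let $X^0\in K$ be the average of its graphs, and let $X^{t+1}=\varphi(X^t)$. Then
$$d(X^t)\leq\varepsilon(1+|s|)^t/|s|.$$

Undisputed coordinates never move. On disputed ones, we claim that each step multiplies the distance to the value of the limit rule by at most $1-|s|/5$. For $U_s$, we start at $1/2$. For $T_s$, we have $\varphi(1-p)=1-\varphi(p)$, so it suffices to start at $1/3$.

- For $U_s$ with $s<0$ and $p\leq1/2$, we have $\varphi(p)\leq p(1-|s|/2)$. The case $s>0$ is symmetric.
- For $T_s$ with $s<0$ and $p\leq1/3$, we have $\varphi(p)\leq p(1-2|s|/9)$.
- For $T_s$ with $s>0$ and $1/3\leq p\leq1/2$, we have $\frac12-\varphi(p)=(\frac12-p)(1-2sp(1-p))$. The last factor lies in $[0,1-4s/9]$.

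Take $t=\lceil5\ln(2/\eta)/|s|\rceil$. Each of the at most $2D$ disputed coordinates is then within $\eta/4$ of its limit, while $(1+|s|)^t\leq3(2/\eta)^5$. Hence $\eta\leq96\varepsilon/(|s|\eta^5)+\eta/2$. ∎

**Lemma 7 (Additivity Lemma).** *Suppose $F_\cap$, $F_\cup$, $F_{\rm maj}$, and $F_{\rm coin}$ have defect at least $\eta$. Let $f$ be a neutral rule of defect at most $\varepsilon$. For every partition of $\mathcal N$ into three possibly empty coalitions,*
$$|f(C_1)+f(C_2)+f(C_3)-1|=O(\varepsilon/\eta^{12}).$$
*Consequently, $|f(C\cup C')-f(C)-f(C')|=O(\varepsilon/\eta^{12})$ for disjoint $C$ and $C'$.*

*Proof.* Merge along the partition and average over all orders of the three agents. The resulting rule has a value $a$ on singletons and a value $b$ on pairs, where $3a=\sum_i f(C_i)$. Merging two of its agents and averaging over both orders gives $U_{a+b-1}$. Thus $|a+b-1|=O(\varepsilon/\eta^6)$ by Lemma 6. By Lemma 1(3), $T_{3a-1}$ has defect $O(\varepsilon/\eta^6)$. A second use of Lemma 6 bounds $|3a-1|$.

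For the last claim, compare the partitions beginning with $C,C'$ and with $C\cup C',\emptyset$. ∎

### 3.4 Three Classification Theorems

A local property that is not a degree condition restricts the number of edges between any two vertices. Checking the subsets of $\{0,1,2\}$ shows that it is closed under $F_\cap$ or $F_\cup$, unless it is the set of all tournaments. That set is closed under both $F_\oplus$ and $F_{\rm coin}$. Together with Theorem 2 and Lemma 5, this proves our first classification.

**Theorem 8 (Dictatorship Theorem).** *For a graph property $P$, all collectively rational deterministic rules are dictatorships if and only if $P$ is not a degree condition and is closed under none of $F_\cap$, $F_\cup$, and $F_\oplus$.*

For lotteries, we first need a counterpart of Theorem 2.

**Proposition 9.** *For any agenda, all collectively rational rules are random dictatorships if and only if the agenda is totally blocked and not closed under $F_{\rm coin}$.*

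*Proof.* $(\Rightarrow)$ A deterministic random dictatorship is a dictatorship, so Theorem 2 gives total blockedness. The coin rule is not a random dictatorship.

$(\Leftarrow)$ By Fact 3(ii), a collectively rational rule has the same function $f_\ell$ for all literals. It is therefore neutral and satisfies $f(C)+f(\mathcal N\setminus C)=1$. In particular, $F_\cap$ and $F_\cup$ have positive defect.

Some critical set has at least three literals. Otherwise every arrow would be an implication, and a path from $e$ to $\neg e$ would make $e$ constantly false. Take three members of the agenda, each violating only a different literal of this set. Their majority satisfies the whole set, so $F_{\rm maj}$ has positive defect too. Lemma 7 with $\varepsilon=0$ now shows that every collectively rational rule is additive. ∎

Lemma 5 and our remark on local properties turn this into the following result.

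**Theorem 10 (Random Dictatorship Theorem).** *For a graph property $P$, all collectively rational rules are random dictatorships if and only if $P$ is not a degree condition and is closed under none of $F_\cap$, $F_\cup$, and $F_{\rm coin}$.*

**Example 1 (Randomisation can help).** Let $P$ say that the number of edges is not $j$, where $2\leq j\leq|\Omega|-2$. This is not a degree condition, as all degrees occur. A graph $H$ with $j$ edges is the intersection of $H+e$ and $H+e'$, and the sum modulo 2 of these and $H+e+e'$. It is also the union of two smaller graphs. So Theorem 8 leaves only dictatorships.

Yet $P$ is closed under $F_{\rm coin}$. This is clear if at most one edge is disputed. Otherwise, we can toss a coin between accepting none and all of the disputed edges, or between accepting one and all the others. One of these two lotteries avoids graphs with $j$ edges.

A nondictatorial oligarchy preserves $P$ only if $P$ is closed under $F_\cap$. The next theorem therefore completes the picture for oligarchies. Call a property *decreasing* if it is closed under deleting edges.

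**Theorem 11 (Oligarchy Theorem).** *Let $P$ be a graph property closed under $F_\cap$. All collectively rational deterministic rules are oligarchies if and only if $P\neq\{\emptyset,\Omega\}$ and $P$ is not the conjunction of a decreasing property and a local property closed under $F_\cap$.*

*Proof.* $(\Rightarrow)$ The property $\{\emptyset,\Omega\}$ is closed under $F_\cup$. A conjunction of the stated form is preserved by taking the intersection on one class of the partition and copying agent 1 elsewhere. Neither rule is an oligarchy.

$(\Leftarrow)$ Consider only the arrows between positive literals. By the counting argument of Lemma 5, reachability is an invariant equivalence relation on $\Omega$. By Fact 3, each critical set has at most one negative literal. Those that have one lie within a single class. If there were several classes, these sets would define a local property closed under $F_\cap$, by Lemma 4, and the other critical sets would define a decreasing property. So there is one class. By Fact 3(ii), every collectively rational deterministic rule is neutral. Call a coalition *winning* if its value is 1.

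If all critical sets with a negative literal had size two, every edge would imply every other, and $P$ would be $\{\emptyset,\Omega\}$. So some critical set has the form $\{e_1,e_2,\neg e_3\}\cup S$, with $S$ positive. Among the graphs in $P$ containing $S$, the pattern $110$ on $(e_1,e_2,e_3)$ is impossible. The patterns $100$, $010$, and $111$ occur, and hence so does $000$. Any profile of such graphs has an outcome containing $S$.

Let $C$ and $C'$ be winning. Assign $111$ to $C\cap C'$, $100$ to $C\setminus C'$, $010$ to $C'\setminus C$, and $000$ to the others. Then $e_3$ must be accepted, so $C\cap C'$ is winning.

Now let $C$ be winning and $C\subseteq C'$. If $101$ occurs, assign $111$, $101$, and $100$ to $C$, $C'\setminus C$, and the others. This forces $e_3$. If $101$ does not occur, assign $111$, $010$, and $000$ instead. This forces $e_2$. In both cases, $C'$ is winning. The winning coalitions are thus the supersets of one nonempty coalition. ∎

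## 4 Robust Classification Results

The arguments based on critical sets break down once repairs are allowed, since changing a single edge is enough to avoid any given critical set. We now develop a different route to neutrality.

### 4.1 Turning an Irregular Rule into a Split Rule

A rule may treat edges differently according to a very complicated pattern. The first step is to convert any such pattern into a difference between blocks. Throughout this section, $\sigma$ is a uniformly random permutation of $V$. Independently, $\pi$ is a uniformly random permutation fixing every vertex of $B$. The distribution of $(\sigma e,\sigma\pi e)$ depends only on the block of $e$.

**Lemma 12 (Gap Lemma).** *Let $w\in[0,1]^\Omega$ have variance $v=\langle w^2\rangle-\langle w\rangle^2$, and put $p_e=\mathbb E[w_{\sigma e}w_{\sigma\pi e}]$. Then $p_{BB}-p_{AA}\geq v/24$.*

*Proof.* The pseudometric $\rho(e,e')=\big(\mathbb E(w_{\sigma e}-w_{\sigma e'})^2\big)^{1/2}$ depends only on the relative position of the two edges. They may be equal, reversed, or disjoint, or share one vertex in one of four ways. Let $M$ be the maximum of $\rho$. Then $v\leq M^2/2$. Since $p_{BB}=\langle w^2\rangle$, for $e\in AA$ we have
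$$p_{BB}-p_{AA}=\tfrac12\,\mathbb E\,\rho(e,\pi e)^2.$$

Any two edges with a common vertex are disjoint from a third. By the triangle inequality, $\rho\geq M/2$ on disjoint edges. Any two disjoint edges both meet a third, so $\rho\geq M/2$ in some nondisjoint position as well.

If $|A|\geq4$, then $\pi e$ is disjoint from $e$ with probability at least $1/6$. If $|A|=3$, each nondisjoint position has probability $1/6$. Either way, the difference is at least $M^2/48\geq v/24$. ∎

To amplify this difference, we would like to take a vote among many copies of a rule. We cannot use majority gates, as they may have large defect. The following circuit takes the vote using only the copies themselves.

**Definition 5.** Given two-agent rules $g_1,\dots,g_k$ and a threshold $\theta\in(0,1)$, put $Z^0_i=E_1$ for $\theta k<i\leq k$ and $Z^0_i=E_2$ for $0\leq i\leq\theta k$. Let
$$Z^j_i=g_j(Z^{j-1}_{i+1},Z^{j-1}_i)\qquad(1\leq j\leq k,\ 0\leq i\leq k-j).$$
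The **pyramid** is the two-agent rule returning $Z^k_0$.

For two agents, a *dispute* consists of an edge and a choice of its only supporter. A rule *sides with* an agent if it treats the edge as she does.

**Lemma 13 (Pyramid Lemma).**

1. *If the $g_j$ are deterministic and have defect at most $\varepsilon$, the pyramid has defect at most $k^2\varepsilon$. It sides with agent 1 in a dispute if and only if more than $\theta k$ of the $g_j$ do.*
2. *Suppose every $g_j$ is the rule $L$ with $L(X,Y)_e=p_eX_e+(1-p_e)Y_e$, where $p$ is constant on each block. Then the pyramid has defect at most $4k\operatorname{def}(L)$. It sides with agent 1 on $e$ with probability $\Pr[\operatorname{Bin}(k,p_e)>\theta k]$.*

*Proof.* (1) The bound is Lemma 1(4). Fix a dispute. On its edge, row $0$ shows a run of agent 2's value followed by a run of agent 1's. Given such a row, the only gate with unequal inputs faces the original dispute. Hence row $j$ is row $j-1$ shifted by one place if $g_j$ sides with agent 1, and unshifted otherwise. The output agrees with $Z^0_r$, where $r$ is the number of shifts.

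(2) The formula follows by expanding the recursion. Now evaluate the pyramid while moving to a nearest point of $K$ after each gate. By Lemma 1(2), each move has length at most $D\operatorname{def}(L)$. Let $\Delta_j$ be the largest $\ell_1$-distance, on any one block, between an entry of row $j$ and its modified version. On each block, $L$ is a fixed convex combination, so $\Delta_j\leq\Delta_{j-1}+D\operatorname{def}(L)$. Summing over the four blocks gives the bound. ∎

**Lemma 14 (Robust Neutrality Lemma).** *Suppose all split rules have defect at least $\eta$. If $f$ is deterministic with defect at most $\varepsilon$, then every $\bar f(C)$ is within $O(\varepsilon/\eta^2)$ of $0$ or $1$.*

*Proof.* Merge $C$ and its complement to obtain a two-agent rule $g$. Put $w_e=g_e(\{1\})$ and $q=\langle w\rangle=\bar f(C)$.

First, suppose $1/5\leq q\leq4/5$. Consider the random deterministic rule
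$$G(E_1,E_2)=g^\sigma\big(g^{\sigma\pi}(E_1,E_2),E_2\big).\tag{1}$$
It has defect at most $2\varepsilon$, and $G_e(\{1\})=w_{\sigma e}w_{\sigma\pi e}$. The probability that $G$ sides with agent 1 depends only on the block and the supporter. This gives eight numbers.

As $w$ has variance at least $4/25$, Lemma 12 shows that the numbers for $AA$ and $BB$ with supporter 1 differ by at least $1/150$. Choose $\theta$ between these two and at distance at least $1/2100$ from all eight. Let $S$ be the rule that sides with agent 1 exactly when the relevant number exceeds $\theta$. It is a split rule.

Build a pyramid from $k$ independent copies of $G$. By Lemma 13 and Hoeffding's inequality, $k=O(\ln(2/\eta))$ ensures that it decides each dispute as $S$ does with probability at least $1-\eta/2$. Averaging over the random choices and using Lemma 1, we get
$$\eta\leq\operatorname{def}(S)\leq2k^2\varepsilon+\eta/2.$$
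Since $k^2=O(1/\eta)$, this gives $\varepsilon\geq c\eta^2$ for an absolute constant $c>0$.

Second, suppose $0<q<1/5$, and put $r=\lfloor1/(2q)\rfloor\geq1/(4q)$. For independent random renamings, consider
$$g^{\sigma_1}\big(E_1,g^{\sigma_2}(E_1,\dots g^{\sigma_r}(E_1,E_2)\dots)\big).$$
This rule accepts an edge supported only by agent 1 exactly when one of the $r$ copies does. The fraction of such edges is always at most $1/2$. Its mean is $1-(1-q)^r\geq1-\exp(-1/4)>1/5$. So some choice of renamings falls under the first case. Hence $r\varepsilon\geq c\eta^2$, and $q=O(\varepsilon/\eta^2)$.

Finally, if $4/5<q<1$, nest the copies in the first argument, with $E_2$ always as the second. The result rejects an edge supported only by agent 1 exactly when some copy does. The same argument bounds $1-q$. ∎

### 4.2 Two Robust Theorems

We use two classical results.

- **Post (1941).** Let $g$ be a Boolean function with $g(0,\dots,0)=0$ and $g(1,\dots,1)=1$. Suppose $g$ is not a conjunction, a disjunction, or a sum modulo 2 of variables. Then composition of $g$ yields three-variable majority, $x\wedge(y\vee z)$, or $x\vee(y\wedge z)$.
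- **Kalton and Roberts (1983).** Let $h:2^{\mathcal N}\to\mathbb R$ satisfy $h(\emptyset)=0$ and $|h(C\cup C')-h(C)-h(C')|\leq\kappa$ for disjoint $C,C'$. Then some additive set function differs from $h$ by at most $45\kappa$ everywhere.

**Theorem 15 (Robust Structure Theorem).** *Let $P$ be a graph property for which all split rules and the three rules*
$$F_{\rm maj},\qquad E_1\cap(E_2\cup E_3),\qquad E_1\cup(E_2\cap E_3)$$
*have defect at least $\eta$. Then every deterministic rule of defect at most $\varepsilon$ is within distance $O(\varepsilon/\eta^3)$ of an oligarchy, a dual oligarchy, or a parity rule.*

*If $F_\cap$, $F_\cup$, or $F_\oplus$ also has defect at least $\eta$, the nondictatorial rules of the corresponding type can be omitted. If all three do, the rule is within $O(\varepsilon/\eta^3)$ of a dictatorship.*

*Proof.* Distances are at most 1, so we may assume that $\varepsilon/\eta^3$ is smaller than a suitable absolute constant. By Lemma 14, rounding $\bar f$ gives a neutral deterministic rule $g$ with $|\bar f(C)-g(C)|\leq\delta=O(\varepsilon/\eta^2)$ for all $C$. The distance between $f$ and $g$ is also at most $\delta$.

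Suppose $g$ is of none of the three types. Then there are three pairs of coalitions witnessing the failure of
$$g(C\cap C')=g(C)\wedge g(C'),\quad g(C\cup C')=g(C)\vee g(C'),\quad g(C\triangle C')=g(C)\oplus g(C').$$
Merge the agents according to their membership of these six coalitions. This turns $g$ into a rule $g'$ for at most 64 agents that is still of none of the three types. Comparing it with the merged version of $\bar f$ gives $\operatorname{def}(g')\leq\varepsilon+63\delta$.

By Post's theorem, a circuit of $g'$-gates computes one of the three rules in the statement. There are only finitely many possible $g'$, so the size of this circuit is bounded by an absolute constant. Lemma 1(4) gives $\eta=O(\varepsilon/\eta^2)$, contrary to our assumption.

If $g$ is a nondictatorial oligarchy, dual oligarchy, or parity rule, then merging turns it into $F_\cap$, $F_\cup$, or $F_\oplus$, respectively. That rule has defect at most $\varepsilon+2\delta<\eta$. This proves the second part. ∎

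For lotteries, eight test rules suffice.

**Theorem 16 (Robust Random Dictatorship Theorem).** *Let $P$ be a graph property for which $F_\cap$, $F_\cup$, $F_{\rm maj}$, $F_{\rm coin}$, and the four delegation rules have defect at least $\eta$. Then every rule of defect at most $\varepsilon$ is within distance $O(\varepsilon^{1/8}/\eta^2)$ of a random dictatorship. For neutral rules, the distance is $O(\varepsilon/\eta^{12})$.*

*Proof.* Put $\kappa=\varepsilon/\eta^{12}$. By Lemma 7 and the Kalton–Roberts theorem, $\bar f$ is within $O(\kappa)$ of an additive function. The negative weights of that function sum to at least $-O(\kappa)$, and all its weights sum to $1\pm O(\kappa)$. So $\bar f$ is within $O(\kappa)$ of a random dictatorship. This settles the neutral case.

In general, we may assume $\varepsilon\leq\eta^{16}$, so that $\kappa\leq\varepsilon^{1/8}/\eta^2\leq1$. It remains to bound the distance between $f$ and $\bar f$. Fix a coalition $C$, and merge it and its complement to obtain a two-agent rule $g$. Write
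$$a_e=g_e(\{1\}),\qquad b_e=g_e(\{2\}),\qquad s_e=a_e+b_e-1.$$

First, we show that $s$ is small. Averaging $g$ over both orders of the agents gives a rule $u$ with value $q_e=(1+s_e)/2$ on singletons. The rule $u(u(E_1,E_2),E_3)$ has defect at most $2\varepsilon$ and values $q_e^2,q_e^2,q_e$ on singletons. Apply Lemma 7 to the averages of these two rules over all renamings. This gives
$$|\langle s\rangle|=O(\kappa)\qquad\text{and}\qquad|\langle2q^2+q-1\rangle|=O(\kappa).$$
As $2q^2+q-1=(3s+s^2)/2$, we get $\langle s^2\rangle=O(\kappa)$, and so $\langle|s|\rangle=O(\sqrt\kappa)$.

Second, we construct a linear rule of small defect. Let $H$ be the average of the rule in (1) over $\sigma$ and $\pi$. It has defect at most $2\varepsilon$, and
$$H_e(\{1\})=\mathbb E[a_{\sigma e}a_{\sigma\pi e}]=:p_e,\qquad H_e(\{2\})=1-\mathbb E[(1-b_{\sigma e})(1-b_{\sigma\pi e})].$$
Since $1-b=a-s$, the second value differs from $1-p_e$ by at most $2\langle|s|\rangle$, for every $e$. By Lemma 1(3), the rule $L$ with weights $p$ from Lemma 13(2) has defect $O(\sqrt\kappa)$.

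Third, let $v$ be the variance of $a$, and suppose $v>0$. By Lemma 12, there is a $\theta$ between $p_{AA}$ and $p_{BB}$ at distance at least $v/144$ from all four values of $p$. By Hoeffding's inequality, a pyramid with $k=O(\ln(2/\eta)/v^2)$ layers of $L$ is everywhere within $\eta/2$ of a delegation rule. Hence $\eta\leq4k\operatorname{def}(L)+\eta/2$, which gives
$$v^2=O(\sqrt\kappa/\eta^2)=O(\varepsilon^{1/2}/\eta^8).$$
Therefore $\langle|f_e(C)-\bar f(C)|\rangle\leq\sqrt v=O(\varepsilon^{1/8}/\eta^2)$. ∎

Both theorems have converses. Each test rule is at distance at least $1/10$ from all rules in the corresponding conclusion, so a test rule of small defect is itself a counterexample to stability. Thus, along any sequence of graph properties, *vanishing defect forces convergence to the stated class of rules if and only if the defects of the test rules are eventually bounded away from zero.*

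## 5 Applications

We now verify the hypotheses for several familiar types of graphs. In this section, constants may depend on the type of graph, but never on $m$ or $n$.

### 5.1 From One Small Case to All Sizes

Call an isomorphism-closed class of graphs of all sizes *cloneable* if it is closed under deleting vertices and every vertex can be duplicated without leaving the class. The duplicate must have the same edges to and from all other vertices. The edges between it and the original may be chosen as needed.

**Lemma 17 (Cloning Lemma).** *If a neutral rule or split rule fails to preserve a cloneable class on $m_0\geq5$ vertices, its defect is bounded away from zero for all $m\geq m_0$.*

*Proof.* Take a profile on $m_0$ vertices whose outcome is at $\ell_1$-distance $c>0$ from the convex hull. Replace each vertex by at least $m/(3m_0)$ clones, so as to obtain $m$ vertices and to respect the partition into $A$ and $B$.

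Choose one clone of each vertex at random. On the chosen vertices, the new outcome is a copy of the old one, so it differs there from every point of $K$ by at least $c$. Each edge is chosen with probability at most $(3m_0/m)^2$. Hence the new outcome is at distance at least $cm^2/(9m_0^2)$ from $K$, while $D\leq m^2$. ∎

Cloning also shows that $D$ has order $m^2$. So for a cloneable class, an exact dictatorship, oligarchy, or random dictatorship theorem for one size $m_0\geq5$ implies its robust version, with repairs of $\varepsilon m^2$ edges, for all larger sizes.

One test will be used twice. An *exclusive triple* consists of graphs $E_1,E_2,E_3\in P$ and edges $e_1,e_2,e_3$, with $e_i$ belonging only to $E_i$, such that no graph in $P$ between $\bigcap E_i$ and $\bigcup E_i$ contains two of the $e_i$. Their probabilities must then sum to at most 1, which excludes $F_\cup$, $F_\oplus$, and $F_{\rm coin}$.

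### 5.2 Preferences

Strict linear orders are cloneable, are not closed under $F_\cap$, and do not form a degree condition. On six alternatives, let agent $i$ rank
$$a_j\succ a_k\succ b_i\succ a_i\succ b_j\succ b_k,\qquad\{i,j,k\}=\{1,2,3\}.$$
Everyone ranks $a_i$ above $b_j$ for $i\neq j$, so accepting two of the edges $(b_i,a_i)$ creates a cycle. This well-known fence configuration is an exclusive triple. Lemma 17 and Theorems 10 and 16 give a robust form of McLennan's theorem.

**Corollary 18.** *For linear orders on $m\geq6$ alternatives, every rule of defect at most $\varepsilon$ is within $O(\varepsilon^{1/8})$ of a random dictatorship.*

### 5.3 Consensus Clustering

Equivalence relations are cloneable, and only oligarchies preserve them among deterministic rules (Fishburn and Rubinstein, 1986).

Now allow at most $k$ clusters, where $3\leq k<m$. This class is cloneable but not closed under $F_\cap$. No property of undirected graphs is a degree condition, since mixing the out-edges of two different graphs can destroy symmetry. For an exclusive triple, fix $k$ clusters on all vertices but one, and let three agents put the last vertex into different clusters.

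**Corollary 19.** *Let $m\geq5$. For equivalence relations, every deterministic rule of defect at most $\varepsilon$ is within $O(\varepsilon)$ of an oligarchy. For equivalence relations with at most $k$ classes, where $3\leq k<m$, every rule of defect at most $\varepsilon$ is within $O(\varepsilon^{1/8})$ of a random dictatorship.*

### 5.4 Classes of Undirected Graphs

Chordal graphs, interval graphs, cographs, and perfect graphs are cloneable, the last by the replication lemma of Lovász (1972). Let $H$ be $C_4$, $C_4$, $P_4$, or $C_5$, respectively, padded with isolated vertices to have five vertices. Then $H$ is outside the class, but adding one or two chords, or deleting an edge, brings it inside. As in Example 1, this excludes $F_\cap$, $F_\oplus$, and $F_\cup$. Theorem 8, Lemma 17, and Theorem 15 therefore apply.

**Corollary 20.** *For each of these four classes and $m\geq5$, every deterministic rule of defect at most $\varepsilon$ is within $O(\varepsilon)$ of a dictatorship.*

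Our last example is sparse, so that a defect of $\varepsilon$ corresponds to only $O(\varepsilon m)$ edges.

**Corollary 21.** *For undirected spanning trees on $m\geq6$ vertices, every rule of defect at most $\varepsilon$ is within $O(\varepsilon^{1/8})$ of a random dictatorship.*

*Proof.* Every point of $K$ has coordinate sum $2(m-1)$, and $D\leq4(m-1)$. There are three edge-disjoint spanning trees. On profiles of such trees, $F_\cap$ and $F_{\rm maj}$ give sum $0$, while $F_{\rm coin}$ gives $3(m-1)$ and $F_\cup$ gives $4(m-1)$. These rules thus have defect at least $1/4$.

Next, let $E_1$ be a path through $B$ with every vertex of $A$ attached as a leaf. Define $E_2$ with $A$ and $B$ exchanged. A delegation rule returns both paths and at least $2|B|$ further directed edges. Its defect is therefore at least $(2|B|-2)/(4(m-1))\geq1/7$. Theorem 16 applies with $\eta=1/7$. ∎

## 6 Conclusion

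For isomorphism-invariant properties of loopless graphs on at least five vertices, we have characterised when Arrovian aggregation is confined to dictatorships, oligarchies, or random dictatorships. We have also shown that finitely many rules for two or three agents determine whether these impossibilities survive small repairs, with bounds that are uniform over all properties.

Several questions remain. We do not know the optimal exponent of $\varepsilon$ in Theorem 16, and we have no structural description of the properties closed under the coin rule. We have also required the same property of inputs and outputs, and used independence for single directed edges. For relations such as weak orders, Arrow's original axiom is weaker, as it lets the decision on $(x,y)$ depend on $(y,x)$ as well. Our classification does not cover rules that use this freedom.
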